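\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\Lo}{\mathcal L}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\post}{\mathrm{post}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of the Societal Benefit of Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision policy chosen on historical data is later applied to a population that its own decisions have changed. Valdrighi, Valera and Raimundo recently gave conditions under which this feedback makes every small fairness weight a bad choice: after deployment, a larger weight costs the decision-maker less and is at least as fair. Their proof orders the thresholds along the entire family of optimal policies. We ask: \emph{how much of that structure does the theorem need?} We show that it suffices to know on which side of the break-even point the thresholds of a single Pareto-optimal policy lie. Together with one identity that gives the post-deployment loss of either stakeholder, this proves the full theorem, for Rawlsian and egalitarian fairness and for all the original cost matrices. The proof uses no convexity, no monotonicity in the fairness weight, and no regret estimate.
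\end{abstract}

\section{Introduction}

A lender who sets credit-score thresholds creates costs for two parties: itself, the decision-maker (DM), and the applicants, or decision-subjects (DS). A common way to balance them is to minimize a weighted sum of the DM loss and a measure of unfairness across demographic groups. On fixed data, extra weight on fairness cannot lower the DM loss.

Scores, however, respond to lending. They rise after a repayment and fall after a default, so each policy eventually faces a population of its own making. \citet{valdrighi2026} proved that this can remove the trade-off. Under Rawlsian fairness, if lending to a marginal disadvantaged applicant lowers the DM's future cost, then all sufficiently small weights $\lambda$ are dominated after deployment by a larger weight $\mu$. They also gave a version for egalitarian fairness. The result is their Theorem~5.2, stated formally as their Theorem~A.3.

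Their proof, the only one we know of, first establishes that the thresholds are monotone between any two weights $\lambda<\mu$. \emph{Is this necessary, when the theorem only compares a fixed $\mu$ with weights close to zero?} It is not. As $\lambda\to0$, the policy converges to the DM's own optimum, so strict inequalities between that optimum and the policy of weight $\mu$ carry over to all small $\lambda$. Our contributions are:
\begin{enumerate}
\item We obtain these inequalities by checking the sign of one perturbation of one policy (Proposition~\ref{prop:side}). This replaces their scalarization lemma, their strictly convex reparametrization of the loss, and their monotonicity result (Lemmas~A.1 and~A.2 and Proposition~5.3 in their paper).
\item We write any post-deployment loss so that the threshold appears only as a limit of integration (Proposition~\ref{prop:identity}). This replaces both their regret decomposition for the DM and their separate computation for the DS (their Propositions~5.4 and~5.5).
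\item We deduce all parts of their theorem with no added hypothesis (Theorem~\ref{thm:formal}). The argument uses only one-variable calculus and invokes no outside result.
\end{enumerate}

\section{Related Work}

\subsection{Thresholds Along the Performance--Fairness Trade-off}

Group-specific thresholds are optimal under many fairness requirements \citep{hardt2016,corbett2017}. \citet{gupta2026} and \citet{wilms2026} study the Pareto front when both stakeholders have general utilities, and the latter use perturbations that hold the DS utility fixed. For parity-type constraints, explicit formulas for the optimal classifier show that the two thresholds shift in opposite directions \citep{menon2018,zeng2022}. The phenomenon in Proposition~\ref{prop:side} is therefore familiar. Our point is that it has a direct proof and is all the information about the front that the theorem requires.

\subsection{Fairness Under Population Dynamics}

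The one-step lending model goes back to \citet{liu2018}. In other models, \citet{mouzannar2019} and \citet{jabbari2026} identify conditions under which fairness is beneficial or cheap in the long run. Judging a policy on the distribution it induces is the viewpoint of performative prediction \citep{perdomo2020}. There it is standard to split a derivative into a distribution term and a decision term \citep[e.g.,][]{izzo2021}, and Proposition~\ref{prop:identity} is an explicit split of this kind.

The closest work is \citet{valdrighi2026}, to whom the model and the theorem are due. We keep several of their elementary steps: the limit $\lambda\to0$, the resetting of a threshold in the Rawlsian case, the first-order argument that a positive weight moves the policy, and the passage from group losses to fairness. We also reuse two of their ideas in a different way. They shift both group losses equally at two optimal policies and compare the effects by strict convexity; we shift at one policy and need only a sign. They note, when computing the DS loss, that only defaulters can receive a different second decision; we apply this to every cost matrix.

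\section{Background: Losses and Pareto-Optimal Thresholds}

\paragraph{Modeling and Notation} We work in the model of \citet{valdrighi2026}. A DS belongs to group $g\in\{0,1\}$ with probability $\rho^g>0$ and has a score $x$ in an interval $\X\subseteq\R$, drawn from a density $p^g$ that vanishes outside $\X$. Their label is $y=1$ (repayment) with probability $\alpha(x,g)$ and $y=0$ (default) otherwise.

\begin{assumption}\label{as:model}
On $\X$, each $p^g$ is positive, bounded and continuous, and each $\alpha(\cdot,g)$ is strictly increasing and continuous.\footnote{Outside $\X$, let $\alpha(\cdot,g)$ be any continuous non-decreasing extension with values in $[0,1]$. The choice matters only if updated scores can leave $\X$.}
\end{assumption}

\subsection{Decisions and Their Costs}

A policy $\theta=(\theta^0,\theta^1)\in\X^2$ accepts ($d=1$) a DS if $x\ge\theta^g$ and rejects ($d=0$) otherwise. Given a cost matrix $M=(M_{dy})$, decision $d$ has expected cost
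\[
M_d(x,g):=(1-\alpha(x,g))M_{d0}+\alpha(x,g)M_{d1}.
\]
The DM's matrix $C$ and the DS's matrix $B$ are chosen from
\[
C^{\mathrm{acc}}=\begin{pmatrix}0&c_{FN}\\ c_{FP}&0\end{pmatrix},\quad
C^{\mathrm{sel}}=\begin{pmatrix}0&0\\ c_{FP}&c_{TP}\end{pmatrix},\qquad
B^{\mathrm{rej}}=\begin{pmatrix}\zeta&\zeta\\ 0&0\end{pmatrix},\quad
B^{\mathrm{fn}}=\begin{pmatrix}0&\zeta\\ 0&0\end{pmatrix},
\]
where $c_{FN},c_{FP},\zeta>0$ and $c_{TP}<c_{FP}$. In every case,
\[
C_0-C_1=\eta\,(\alpha-\bar c),\qquad B_1=0,\qquad \beta:=B_0\in\{\zeta,\ \zeta\alpha\},
\]
with $\eta=c_{FP}+c_{FN}$ for $C^{\mathrm{acc}}$, $\eta=c_{FP}-c_{TP}$ for $C^{\mathrm{sel}}$, and $\bar c:=c_{FP}/\eta>0$. As in the original model, each group is assumed to have a \emph{break-even threshold} $\theta_\star^g\in\X$ with $\alpha(\theta_\star^g,g)=\bar c$.

Let $\Lo^g(t)$ and $\U^g(t)$ be the expected costs under $C$ and $B$, respectively, within group $g$ at threshold $t$. Moving the threshold changes only the decisions of the DS it passes, so
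\begin{equation}\label{eq:pre}
\Lo^g(t)-\Lo^g(s)=\int_s^t\eta\,(\alpha(x,g)-\bar c)\,p^g(x)\,dx,\qquad
\U^g(t)-\U^g(s)=\int_s^t\beta(x,g)\,p^g(x)\,dx.
\end{equation}
We read off two facts.
\begin{itemize}
\item[(a)] $\U^g:\X\to[0,\zeta]$ is continuous and strictly increasing, and $\Lo^g$ strictly decreases as the threshold approaches $\theta_\star^g$ from either side.
\item[(b)] Move the threshold from a fixed $s$ so that $\U^g$ changes by $\pm\varepsilon$, with $\varepsilon\downarrow0$. If $s=\theta_\star^g$, then $\Lo^g$ changes by $o(\varepsilon)$. If $s\ne\theta_\star^g$ and the move is toward $\theta_\star^g$, then $\Lo^g$ falls by at least $k\varepsilon$ for a constant $k>0$.
\end{itemize}
Fact (a) follows from the signs of the integrands. For (b), the interval of integration shrinks to $s$. On it, the ratio $\eta|\alpha-\bar c|/\beta$ of the integrands tends to $0$ in the first case, since $\beta(\theta_\star^g,g)>0$, and stays away from $0$ in the second, since $\beta\le\zeta$.

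\subsection{Fairness and Multi-Objective Optimization}

The two objectives to minimize are the DM loss $\Lo(\theta):=\sum_g\rho^g\Lo^g(\theta^g)$ and one of the fairness measures
\[
\F(\theta):=\max\{\U^0(\theta^0),\U^1(\theta^1)\}\ \ \text{(Rawlsian)},\qquad
\F(\theta):=|\U^1(\theta^1)-\U^0(\theta^0)|\ \ \text{(egalitarian)}.
\]
A policy is \emph{Pareto-optimal} if no policy is strictly better in one objective and at least as good in the other. For a fairness weight $\lambda\in[0,1]$, let $\theta_{(\lambda)}$ be any minimizer of $(1-\lambda)\Lo+\lambda\F$, with ties at $\lambda=1$ broken by $\Lo$.\footnote{As in \citet{valdrighi2026}, statements about $\theta_{(\lambda)}$ presuppose that the minimum is attained. Uniqueness is not needed.} By (a), $\theta_\star$ is the unique minimizer of $\Lo$, so $\theta_{(0)}=\theta_\star$. Each $\theta_{(\lambda)}$ is Pareto-optimal, since an improvement would lower the weighted sum or win the tie-break.

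\section{Problem Formulation: Dominance After Deployment}

Deploying $\theta$ changes the scores, and the same $\theta$ is then applied to the new population. We mark the losses in this second round with the subscript ``post'': $\Lo^g_\post$, $\U^g_\post$, $\Lo_\post$ and $\F_\post$. Unmarked losses, and Pareto optimality, always refer to the initial population. We abbreviate $V(\lambda):=\Lo_\post(\theta_{(\lambda)})$.

\begin{definition}[Post-deployment dominance]
A weight $\mu$ \emph{dominates} a weight $\lambda$ if $V(\mu)\le V(\lambda)$ and $\F_\post(\theta_{(\mu)})\le\F_\post(\theta_{(\lambda)})$, and these are not both equalities.
\end{definition}

\section{The Suboptimality of Small Fairness Weights}

\subsection{Selection Dynamics}

\begin{assumption}[\citealp{liu2018,valdrighi2026}]\label{as:dyn}
Fix $b^+\ge0$ and $b^-,r\le0$. A score $x$ becomes $x+b^+$ after acceptance and repayment, $x+b^-$ after acceptance and default, and $x+r$ after rejection. Groups do not change, and a fresh label is drawn using $\alpha$ at the new score.
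\end{assumption}

Assumptions~\ref{as:model} and~\ref{as:dyn} hold throughout, and group $1$ is the \emph{disadvantaged} group: $\U^1(\theta_\star^1)>\U^0(\theta_\star^0)$. With $C_\star:=\min\{C_0,C_1\}$, the \emph{acceptance gaps} of the DM and the DS are
\begin{align*}
\Delta_\Gamma(x,g)&:=C_\star(x+r,g)-\alpha(x,g)\,C_\star(x+b^+,g)-(1-\alpha(x,g))\,C_\star(x+b^-,g),\\
\Delta_\kappa(x,g)&:=\beta(x+r,g)-(1-\alpha(x,g))\,\beta(x+b^-,g).
\end{align*}
They measure the future cost saved by accepting a DS now. For $B^{\mathrm{rej}}$, and for $B^{\mathrm{fn}}$ with $r\ge b^-$, we have $\beta(x+r,g)\ge\beta(x+b^-,g)\ge0$, and hence $\Delta_\kappa\ge0$ everywhere.

\subsection{The Dominance Theorem}

We give the headline form here. The formal version, which needs $\Delta_\kappa\ge0$ only between the thresholds being compared, is Theorem~\ref{thm:formal}.

\begin{tcolorbox}[colback=black!6,colframe=white]
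\begin{theorem}[\citealp{valdrighi2026}]\label{thm:main}
Let the DS cost be $B^{\mathrm{rej}}$, or $B^{\mathrm{fn}}$ with $r\ge b^-$. If fairness is Rawlsian and $\Delta_\Gamma(\theta_\star^1,1)>0$, there are weights $\mu\ge\lambda^\dagger>0$ such that $\mu$ dominates all $\lambda\in[0,\lambda^\dagger)$. If fairness is egalitarian, this conclusion holds for any $\mu$ whose deployment, compared with that of $\theta_\star$, saves the DM more on group $1$ than it costs on group $0$, provided that group $1$ does not end up with the smaller DS loss.
\end{theorem}
\end{tcolorbox}

The argument has three steps, with proofs in Appendix~\ref{app:proofs}.

\emph{Step 1: locate one policy relative to $\theta_\star$} (Section~\ref{sec:side}). A Pareto-optimal policy other than $\theta_\star$ accepts strictly more of the disadvantaged group. The fairness notion determines the direction for the other group.

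\emph{Step 2: compute the delayed effect of a threshold} (Section~\ref{sec:identity}). Lowering a threshold does not raise that group's post-deployment DS loss. Near break-even, it lowers the post-deployment DM loss if $\Delta_\Gamma>0$.

\emph{Step 3: let $\lambda$ tend to zero} (Appendix~\ref{app:formal}). Then $\theta_{(\lambda)}\to\theta_\star$, so Step 1 also locates $\theta_{(\mu)}$ relative to $\theta_{(\lambda)}$, and Step 2 compares their losses.

\subsection{Pareto Optimality vs.\ Per-group Thresholds}\label{sec:side}

\begin{proposition}\label{prop:side}
Let $\theta\ne\theta_\star$ be Pareto-optimal. Then $\theta^1<\theta_\star^1$, and:
\begin{enumerate}
\item under Rawlsian fairness, $\theta^0\le\theta_\star^0$, with equality if $\U^1(\theta^1)\ge\U^0(\theta_\star^0)$;
\item under egalitarian fairness, $\theta^0>\theta_\star^0$ or $\theta^0$ is the right endpoint of $\X$.
\end{enumerate}
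\end{proposition}

The reason for the egalitarian case is that two thresholds on the same side of break-even could be moved back together, saving DM loss without changing the gap between the groups. No fairness weight appears in the statement.

\subsection{Per-group Thresholds vs.\ Post-Deployment Losses}\label{sec:identity}

Fix a group and drop $g$ from the notation. Let $q(x):=(1-\alpha(x-b^-))\,p(x-b^-)$ be the density of DS who, if accepted, default and land at $x$. It is bounded and non-negative.

\begin{proposition}\label{prop:identity}
Let $H_M(t)$ be the group's expected post-deployment cost under a matrix $M$ and threshold $t$. Then $H_M(t)-H_M(s)=\int_s^t h_M(x)\,dx$, where
\[
h_M(x):=\bigl[M_0(x+r)-\alpha(x)M_1(x+b^+)-(1-\alpha(x))M_0(x+b^-)\bigr]\,p(x)+\bigl[M_0(x)-M_1(x)\bigr]\,q(x).
\]
In particular, $\U_\post^g=H_B$ and $\Lo_\post^g=H_C$ are continuous, and:
\begin{enumerate}
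\item $\U^g_\post$ is non-decreasing on any interval where $\Delta_\kappa\ge0$;
\item $h_C(x)\to\Delta_\Gamma(\theta_\star)\,p(\theta_\star)$ as $x\to\theta_\star$ in $\X$.
\end{enumerate}
\end{proposition}

The first term of $h_M$ comes from DS whose first decision changes as the threshold passes $x$, and the second from defaulters whose second decision changes. The second term is non-negative for the DS and vanishes at break-even for the DM, which is why one formula serves both.

\section{Conclusion and Future Work}

The dominance theorem of \citet{valdrighi2026} follows from the position of a single policy relative to break-even, one integral identity, and continuity. Their monotonicity of thresholds across all weights is a separate fact, which we neither use nor reprove.

Because convexity plays no role, the proof also applies beyond Assumption~\ref{as:model}. With $B^{\mathrm{rej}}$, monotonicity of $\alpha$ is used only to know that $\alpha(x,g)-\bar c$ has the sign of $x-\theta_\star^g$. The theorem therefore holds for any continuous repayment curve with that sign pattern, including curves for which $\Lo^g$ is not a convex function of $\U^g$. A natural next question is whether an equally direct argument handles several rounds of deployment.

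\section*{Ethical Considerations Statement}

This note is mathematical and uses no data. Dominance refers only to two specified losses in a stylized model. As \citet{valdrighi2026} stress, it does not imply that applicants become more qualified or are better off.

\section*{Generative AI Usage Statement}

The proof and the text were produced by an AI system (Claude). The proofs have not been checked by a proof assistant.

\begin{thebibliography}{99}

\bibitem[Corbett-Davies et~al.(2017)]{corbett2017}
S.~Corbett-Davies, E.~Pierson, A.~Feller, S.~Goel, and A.~Huq. Algorithmic decision making and the cost of fairness. In \emph{KDD}, pp.~797--806, 2017.

\bibitem[Gupta et~al.(2026)]{gupta2026}
K.~Gupta, N.~Kalampalikis, C.~Heitz, and I.~Valera. First-see-then-design: A multi-stakeholder view for optimal performance-fairness trade-offs. In \emph{FAccT}, pp.~218--248, 2026.

\bibitem[Hardt et~al.(2016)]{hardt2016}
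M.~Hardt, E.~Price, and N.~Srebro. Equality of opportunity in supervised learning. In \emph{NeurIPS}, 2016.

\bibitem[Izzo et~al.(2021)]{izzo2021}
Z.~Izzo, L.~Ying, and J.~Zou. How to learn when data reacts to your model: Performative gradient descent. In \emph{ICML}, 2021.

\bibitem[Jabbari and Wang(2026)]{jabbari2026}
S.~Jabbari and C.~Wang. Price of fairness in short-term and long-term algorithmic selections. arXiv:2605.06227, 2026.

\bibitem[Liu et~al.(2018)]{liu2018}
L.~T. Liu, S.~Dean, E.~Rolf, M.~Simchowitz, and M.~Hardt. Delayed impact of fair machine learning. In \emph{ICML}, pp.~3150--3158, 2018.

\bibitem[Menon and Williamson(2018)]{menon2018}
A.~K. Menon and R.~C. Williamson. The cost of fairness in binary classification. In \emph{FAT*}, pp.~107--118, 2018.

\bibitem[Mouzannar et~al.(2019)]{mouzannar2019}
H.~Mouzannar, M.~I. Ohannessian, and N.~Srebro. From fair decision making to social equality. In \emph{FAT*}, 2019. arXiv:1812.02952.

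\bibitem[Perdomo et~al.(2020)]{perdomo2020}
J.~Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. In \emph{ICML}, pp.~7599--7609, 2020.

\bibitem[Valdrighi et~al.(2026)]{valdrighi2026}
G.~de~Almeida Valdrighi, I.~Valera, and M.~Medeiros Raimundo. The delayed societal cost of unfairness. arXiv:2611.26030, 2026.

\bibitem[Wilms and Heitz(2026)]{wilms2026}
M.~Wilms and C.~Heitz. Fairness vs performance: Characterizing the Pareto frontier of algorithmic decision systems. In \emph{FAccT}, pp.~2885--2907, 2026.

\bibitem[Zeng et~al.(2022)]{zeng2022}
X.~Zeng, E.~Dobriban, and G.~Cheng. Bayes-optimal classifiers under group fairness. arXiv:2202.09724, 2022.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:side}}

Since $\Lo(\theta)>\Lo(\theta_\star)$, Pareto optimality forces $\F(\theta)<\F(\theta_\star)$.

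\paragraph{Rawlsian} We have $\U^1(\theta^1)\le\F(\theta)<\F(\theta_\star)=\U^1(\theta_\star^1)$, so $\theta^1<\theta_\star^1$. If $\theta^0\ge\theta_\star^0$ or $\U^1(\theta^1)\ge\U^0(\theta_\star^0)$, then replacing $\theta^0$ by $\theta_\star^0$ does not raise $\F$. It therefore cannot lower $\Lo$, which by (a) means $\theta^0=\theta_\star^0$.

\paragraph{Egalitarian} The difference $\U^1-\U^0$ is smaller at $\theta$ than at $\theta_\star$, so $\theta^1<\theta_\star^1$ or $\theta^0>\theta_\star^0$. The claim can thus fail in only two ways.
\begin{itemize}
\item $\theta^1\ge\theta_\star^1$ and $\theta^0>\theta_\star^0$. Both DS losses are positive, so we can lower both thresholds.
\item $\theta^1<\theta_\star^1$ and $\theta^0\le\theta_\star^0$, with $\theta^0$ not the right endpoint of $\X$. Then we can raise both thresholds.
\end{itemize}
Make this move so that both DS losses change by the same small amount $\varepsilon$, which leaves $\F$ unchanged. By (b), one threshold moves toward break-even and saves the DM at least a positive constant times $\varepsilon$. The other either does the same, or starts at break-even and costs $o(\varepsilon)$. So $\Lo$ strictly decreases, contradicting Pareto optimality. \qed

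\subsection{Proof of Proposition~\ref{prop:identity}}

In the second round, rejected DS are rejected again ($r\le0$) and repayers are accepted again ($b^+\ge0$). Charge every defaulter the cost of rejection, and then correct the charge for those whose new score $z$ is at least $t$. These have density $q(z)$, because their initial score $z-b^-\ge t$ was accepted. Hence
\begin{align*}
H_M(t)={}&\int_{-\infty}^t M_0(x+r)\,p(x)\,dx+\int_t^\infty\bigl[\alpha(x)M_1(x+b^+)+(1-\alpha(x))M_0(x+b^-)\bigr]\,p(x)\,dx\\
&+\int_t^\infty\bigl[M_1(z)-M_0(z)\bigr]\,q(z)\,dz.
\end{align*}
No integrand depends on $t$, so subtracting $H_M(s)$ gives the identity.

Item 1 holds because $h_B=\Delta_\kappa\,p+\beta q\ge\Delta_\kappa\,p$. For item 2, both brackets in $h_C$ are continuous. At $\theta_\star$ the second is $0$, and the first is $\Delta_\Gamma(\theta_\star)$ because $C_\star=C_0$ on $(-\infty,\theta_\star]$ and $C_\star=C_1$ on $[\theta_\star,\infty)$. Since $p$ is continuous on $\X$ and $q$ is bounded, the limit follows. \qed

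\subsection{Formal Statement of Theorem~\ref{thm:main} and Proof}\label{app:formal}

Call $\mu\in(0,1]$ \emph{admissible} if $\Delta_\kappa(\cdot,g)\ge0$ between $\theta_{(\mu)}^g$ and $\theta_{(\lambda)}^g$ for both $g$ and all $\lambda\in[0,\mu)$, and, in the egalitarian case, $\U^1_\post(\theta^1_{(\mu)})\ge\U^0_\post(\theta^0_{(\mu)})$. Theorem~A.3 of \citet{valdrighi2026} assumes that every weight in an interval $(0,\bar\lambda]$ is admissible and takes $\mu$ in that interval, so it is contained in the following statement.

\begin{theorem}\label{thm:formal}
For either DM cost, either DS cost and either fairness measure:
\begin{enumerate}
\item If $\mu$ is admissible and $V(\mu)<V(0)$, then $\mu$ dominates all $\lambda\in[0,\lambda^\dagger)$ for some $\lambda^\dagger\in(0,\mu]$.
\item If fairness is Rawlsian and $\Delta_\Gamma(\theta_\star^1,1)>0$, then $V(\lambda)<V(0)$ for all small enough $\lambda>0$.
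\item The condition $V(\mu)<V(0)$ is equivalent to
\[
\rho^1\bigl(\Lo^1_\post(\theta_\star^1)-\Lo^1_\post(\theta^1_{(\mu)})\bigr)>\rho^0\bigl(\Lo^0_\post(\theta^0_{(\mu)})-\Lo^0_\post(\theta_\star^0)\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Optimality of $\theta_{(\lambda)}$ and $0\le\F\le\zeta$ give $(1-\lambda)\bigl(\Lo(\theta_{(\lambda)})-\Lo(\theta_\star)\bigr)\le\lambda\zeta$. By (a), keeping a threshold a fixed distance from break-even costs a fixed positive amount, so $\theta_{(\lambda)}\to\theta_\star$ as $\lambda\to0$. In particular $\U^1(\theta^1_{(\lambda)})>\U^0(\theta_\star^0)$ for small $\lambda$, and Proposition~\ref{prop:side} gives
\begin{equation}\label{eq:fixed}
\theta^0_{(\lambda)}=\theta_\star^0\quad\text{for small $\lambda$, under Rawlsian fairness.}
\end{equation}

\emph{Part 1.} As $V(\mu)\ne V(0)$, we have $\theta_{(\mu)}\ne\theta_\star$, so Proposition~\ref{prop:side} applies to $\theta_{(\mu)}$. Combining it with $\theta_{(\lambda)}\to\theta_\star$, \eqref{eq:fixed} and the continuity of $\Lo_\post$, we find $\lambda^\dagger\in(0,\mu]$ such that all $\lambda\in[0,\lambda^\dagger)$ satisfy\footnote{Part 1 also holds if the groups tie at $\theta_\star$. Then $\F(\theta_{(\mu)})<\F(\theta_\star)$ is impossible in the egalitarian case. In the Rawlsian case it gives $\theta^g_{(\mu)}<\theta^g_\star$ for both $g$, so \eqref{eq:order} follows from convergence alone.}
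\begin{equation}\label{eq:order}
V(\mu)<V(\lambda),\qquad \theta^1_{(\mu)}<\theta^1_{(\lambda)},\qquad
\begin{cases}\theta^0_{(\mu)}\le\theta^0_{(\lambda)}&\text{(Rawlsian)},\\[2pt] \theta^0_{(\mu)}\ge\theta^0_{(\lambda)}&\text{(egalitarian)}.\end{cases}
\end{equation}
By admissibility and Proposition~\ref{prop:identity}, each $\U^g_\post$ is non-decreasing between these thresholds. In the Rawlsian case, neither DS loss is larger under $\mu$ than under $\lambda$, and the same is true of their maximum. In the egalitarian case,
\[
0\le\U^1_\post(\theta^1_{(\mu)})-\U^0_\post(\theta^0_{(\mu)})\le\U^1_\post(\theta^1_{(\lambda)})-\U^0_\post(\theta^0_{(\lambda)}).
\]
Either way $\F_\post(\theta_{(\mu)})\le\F_\post(\theta_{(\lambda)})$, so $\mu$ dominates $\lambda$.

\emph{Part 2.} Let $\lambda>0$. Starting from $\theta_\star$, lower the threshold of group $1$ until $\U^1$ has dropped by a small $\varepsilon$. By (b), $(1-\lambda)\Lo+\lambda\F$ changes by $o(\varepsilon)-\lambda\varepsilon<0$. Thus $\theta_{(\lambda)}\ne\theta_\star$, and $\theta^1_{(\lambda)}<\theta_\star^1$ by Proposition~\ref{prop:side}. For small $\lambda$, \eqref{eq:fixed} and Proposition~\ref{prop:identity} for group $1$ give
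\[
V(0)-V(\lambda)=\rho^1\int_{\theta^1_{(\lambda)}}^{\theta_\star^1}h_C(x)\,dx>0,
\]
because the interval shrinks to $\theta_\star^1$, where $h_C$ tends to $\Delta_\Gamma(\theta_\star^1,1)\,p^1(\theta_\star^1)>0$.

\emph{Part 3.} Substitute $V(\lambda)=\sum_g\rho^g\Lo^g_\post(\theta^g_{(\lambda)})$ and rearrange.
\end{proof}

Under the hypotheses of Theorem~\ref{thm:main}, $\Delta_\kappa\ge0$ everywhere. Its Rawlsian claim follows by taking a small $\mu$ from part 2 and applying part 1. Its egalitarian claim follows from parts 3 and 1.

\end{document}
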